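# Selecting Among Heuristics by Learning Optimally from Near Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

A user has $k$ randomized heuristics and needs one solution whose value exceeds a target. Runs that miss the target can show which heuristics are promising, provided the heuristics rank the same way at every level of quality. We determine how well this information can be used. Our benchmark is the best $n$-run strategy that knows the target and all $k$ value distributions, but not which heuristic has which distribution. When the distributions are ordered by likelihood ratio, a knockout tournament that knows neither the target nor the distributions attains 99% of the benchmark's success probability, for all targets at once, in $O(n\ln k\sqrt{\ln n})$ runs. Under stochastic order alone, $O(n\ln k\ln\ln n)$ runs do the same against the best strategy based on a single near-miss threshold. We prove matching lower bounds for both results.

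## 1. Introduction

Consider $k$ randomized heuristics for an instance of an optimization problem. Each run of heuristic $i$ returns a solution whose value is an independent draw from an unknown distribution $P_i$. Write $p_i(t)$ for the probability that this value exceeds $t$. Streeter and Smith (2006a) begin with the following task.

**Problem 1:** Using $n$ runs, make it as likely as possible that some value exceeds a target $t_1$.

They observe that counting successes cannot guide this search, because the first success ends it. They therefore turn to a surrogate.

**Problem 2:** Using $n$ runs, collect as many values as possible above a lower threshold $t_2$.

Their justification is that the heuristic that is best at $t_2$ is often best at $t_1$ as well. They prove a regret bound for Problem 2, choose $t_2$ offline, and leave its online choice open.

We return to Problem 1. Assuming that the ranking of the heuristics does not depend on the threshold, we ask how many runs it takes to do as well as someone who knows exactly how to interpret the near misses.

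### 1.1. A Taxonomy of Assumptions and Benchmarks

The heuristics are *ordered* if they can be numbered so that $p_1(t)\ge\dots\ge p_k(t)$ for all $t$. This extends the hypothesis of Streeter and Smith from the best heuristic to the whole ranking.

They are *strongly ordered* if $dP_i/d(P_i+P_j)$ is nondecreasing whenever $i<j$. This is the monotone likelihood ratio property, and it implies that they are ordered. Gaussian, Gumbel and Pareto families with a common scale are examples. Neither assumption requires a gap between heuristics or a particular shape of tail.

A strategy meets the heuristics as $k$ arms, assigned by a hidden uniformly random permutation. It *succeeds* if it obtains a value above $t_1$. An *informed* strategy may depend on $P_1,\dots,P_k$, $n$ and $t_1$. Let $\mathrm{OPT}(n,t_1)$ be the supremum of the success probabilities of informed strategies with $n$ runs. We consider two settings.

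| Setting | Assumption | What an informed strategy sees of each value | $\omega(n)$ |
|---|---|---|---|
| Thresholded | Ordered | Whether it exceeds $t_1$, and whether it exceeds one fixed $t_2\le t_1$ of the strategy's choice | $\ln\ln n$ |
| Full | Strongly ordered | The value itself | $\sqrt{\ln n}$ |

The thresholded benchmark includes every algorithm for Problem 2, run with the best possible threshold. Uninformed strategies see the values in both settings. Throughout, $k\ge2$ and $n\ge16$, and $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 1.2. Contributions

We show that being uninformed costs a factor of $\Theta(\omega(n)\ln k)$ in the number of runs.

First, we give an algorithm that uses $O(n\,\omega(n)\ln\min\{k,n\}\ln(1/\delta))$ runs and succeeds with probability at least $(1-\delta)\mathrm{OPT}(n,t_1)$, for every target simultaneously (Theorem 1). It needs no threshold, and uses values only by comparing them.

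Second, we prove that $\Omega(n\,\omega(n)\ln k)$ runs are necessary when $e^{\omega(n)}\le k\le n$, even if the target is known (Theorem 2). For $k=n$, the optimal factor is thus $\Theta(\ln n\ln\ln n)$ in the thresholded setting and $\Theta(\ln^{3/2}n)$ in the full setting.

Third, we show that each benchmark needs its assumption. Without it the factor can be $\Omega(k)$, which is what selecting heuristics at random achieves (Theorem 3).

### 1.3. Related Work

Problem 1 is closely tied to the max $k$-armed bandit problem (Cicirello & Smith 2005). Regret guarantees for that problem typically assume a tail model (Carpentier & Valko 2014), or one tail that eventually exceeds the others by a constant factor (Baudry, Russac, & Kaufmann 2022). They apply once the budget is large enough for the instance. Our assumptions are incomparable with theirs, and our guarantee holds at every budget. With no assumptions, a factor of $k$ is unavoidable (Nishihara, Lopez-Paz, & Bottou 2016). Threshold Ascent (Streeter & Smith 2006b) adjusts a threshold online but has no guarantee for Problem 1.

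Tournaments with longer matches in later rounds go back to Feige et al. (1994). Our budget schedule is that of Sequential Halving (Karnin, Koren, & Somekh 2013). Versions for very many arms appear in Li et al. (2018), Aziz, Jamieson, and Aslam (2018), and Zhao et al. (2023). Jamieson, Haas, and Recht (2016) study the cost of not knowing the rarity and advantage of good arms. Those algorithms compare arms by a given statistic, usually the mean. Here the informative statistic is unknown and may differ for every pair. We know of no earlier tight competitive bound for Problem 1 with near misses.

Several tools are borrowed. Comparison with a strategy that knows the instance up to relabeling appears in Chen, Li, and Qiao (2017) and in Simchowitz, Jamieson, and Recht (2017), whose swapping argument we adapt. Lemma 1 is a case of the chain rule for Hellinger distance (Jayram 2009). Our thresholded duel resembles higher criticism (Donoho & Jin 2004). The rate $\sqrt{\ln n}$ arises in fixed-sample testing against the monotone cone (Wei, Wainwright, & Guntuboyina 2019). Our lower bound combines a sparse prior of the kind used there and by Baraud (2002) with averaging over scales, as in the restart lower bound of Luby, Sinclair, and Zuckerman (1993). The additional work lies in showing that the two costs multiply against sequential strategies.

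## 2. A Bound on Informed Strategies

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Since $dP\le2\,dQ+2(\sqrt{dP}-\sqrt{dQ})^2$, every random variable $Z\in[0,1]$ satisfies

$$\mathbb E_PZ\le2\,\mathbb E_QZ+2H^2(P,Q).\tag{1}$$

In the full setting let $d_{ij}=H^2(P_i,P_j)$. In the thresholded setting let

$$d_{ij}=\sup_t\Big[\big(\sqrt{p_i(t)}-\sqrt{p_j(t)}\big)^2+\big(\sqrt{1-p_i(t)}-\sqrt{1-p_j(t)}\big)^2\Big].$$

In both cases $d_{ij}\le2$. Abbreviate $p_i=p_i(t_1)$, and define

$$w_i=\min\{1,np_i\},\qquad N_i=\sum_{j\ge i}\min\Big\{1,\frac1{nd_{ij}}\Big\},$$

with $1/0=\infty$. Thus $N_i\ge1$ is a weighted count of the heuristics that are no better than $i$ but could be mistaken for it. We measure the instance by

$$\Phi=\max\Big\{\sum_iw_ix_i\;:\;0\le x_i\le\frac1{N_i},\ \sum_ix_i\le1\Big\}.$$

**Lemma 1.** *Let two environments differ in a single arm, whose observations have law $Q$ in the first and $P$ in the second. Suppose a strategy with a finite budget runs that arm $\nu$ times in expectation in the first environment. Then the two laws of its history are at squared Hellinger distance at most $16\nu H^2(P,Q)$.*

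*Proof.* Work in the first environment and put $h=H^2(P,Q)$. For each observation from the arm let $\xi=\sqrt{dP/dQ}$, using the absolutely continuous part of $P$. Then $\mathbb E\xi=1-h/2$ and $\mathbb E(\xi-1)^2\le h$. If $R$ is the product of all these factors, the squared distance between the histories is $2-2\mathbb ER$.

Let $g(x)=\frac32-\frac12\max\{2-x,0\}^2$ for $x\ge0$. Then $g(x)\le x$, $g(1)=1$, and $g'$ is 1-Lipschitz. For $x\le4$,

$$\mathbb Eg(x\xi)\ge g(x)-\tfrac12xg'(x)h-\tfrac12x^2h\ge g(x)-8h.$$

For $x>4$, the function falls only if $\xi<1/2$. This has probability at most $4h$, and the fall is at most 2, so the same bound holds. Summing over runs gives $\mathbb ER\ge\mathbb Eg(R)\ge1-8h\nu$. □

**Lemma 2.** *In either setting, $\mathrm{OPT}(n,t_1)\le C\Phi$.*

*Proof.* Fix an informed strategy and stop it at its first success. Let $m_i$ be its expected number of runs of heuristic $i$. It succeeds through heuristic $i$ with probability $a_i=p_im_i$. Put $x_i=\max\{a_i,m_i/n\}$, so that $a_i=w_ix_i$ and $\sum_ix_i\le2$.

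Fix $i<j$, and let $h$ be the squared Hellinger distance between what the strategy sees of heuristics $i$ and $j$. We claim that

$$h\le10d_{ij}+2p_j.\tag{2}$$

In the full setting $h=d_{ij}$. In the thresholded setting there are three outcomes, and the highest and lowest each contribute at most $d_{ij}$. For the middle outcome, use $\sqrt a-\sqrt b\le\sqrt{a-b}\le\sqrt a$. The square roots of its two probabilities differ by at most $\sqrt{d_{ij}}+\sqrt{p_i}\le2\sqrt{d_{ij}}+\sqrt{p_j}$. This proves (2).

Take an assignment that places $i$ on arm $\alpha$ and $j$ on arm $\beta$, and the assignment with these two swapped. Compare each with the environment in which both arms hold heuristic $i$. Each comparison changes only the arm that held $j$. By Lemma 1 and the triangle inequality, the squared distance between the original and swapped histories, averaged over assignments, is at most $64hm_j$.

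Apply (1) to the indicator that arm $\alpha$ succeeds, and to the number of runs of $\alpha$ divided by $n$. With (2), this gives

$$x_i\le2x_j+128hm_j\le(258+1280\,nd_{ij})\,x_j.$$

Hence $x_i\min\{1,1/(nd_{ij})\}\le1538\,x_j$, which also holds for $j=i$. Summing over $j\ge i$ gives $x_iN_i\le3076$. So $x/3076$ is feasible in the definition of $\Phi$, and $\sum_ia_i\le3076\,\Phi$. □

## 3. A Knockout Algorithm

Our algorithm is a tournament in which every round has about the same budget.

> Procedure **Knockout**$(n)$:
> 1. Let $J=\lceil\log_2\min\{k,n\}\rceil$. Draw $2^J$ entrants independently and uniformly from the $k$ arms, and place them in a fixed bracket.
> 2. For $r=0,\dots,J-1$:
>    (a) Each pair plays three independent duels of length $\ell_r=\lceil2^{r-J}n\,\omega(n)\rceil$.
>    (b) The entrant that wins at least two duels advances.
> 3. Run the champion $n$ times.

> Procedure **Duel**$(\ell)$:
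> 1. Independently run each of the two players $\min\{\mathrm{Poisson}(\ell),2\ell\}$ times.
> 2. Compute the score $V$ defined below.
> 3. The first player wins if $V>0$ and the second if $V<0$. A fair coin decides if $V=0$.

**The thresholded score.** Let $A(t)$ and $\bar A(t)$ count the first player's values that are $>t$ and $\le t$. Define $B(t)$ and $\bar B(t)$ likewise for the second player. The first player's *lead* is

$$\max_t\max\Big\{\sqrt{A(t)}-\sqrt{B(t)},\ \sqrt{\bar B(t)}-\sqrt{\bar A(t)}\Big\}.$$

The second player's lead is defined symmetrically. The score $V$ is the first lead minus the second.

**The full score.** Sort all the values, breaking ties with independent uniform tags. Let $S_m$ be the first player's count minus the second's among the $m$ highest values. Let $S'_m$ be the second player's count minus the first's among the $m$ lowest. If there are fewer than $m$ values, use them all. With $\psi(z)=z|z|$, and $\mathcal D$ the set of powers of two in $[1,\ell/2]$, put

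$$V=\sum_{m\in\mathcal D}\frac{\psi(S_m)}m+\sum_{m\in\mathcal D}\frac{\psi(S'_m)}m.$$

The analysis uses Chernoff's inequality and the following standard bound.

**The Efron–Stein inequality.** *If $F$ is a function of independent fair signs, and $F^{(u)}$ is its value with the $u$-th sign reversed, then $\mathrm{Var}\,F\le\frac14\sum_u\mathbb E(F-F^{(u)})^2$.*

We first bound the probability that the better player loses a duel.

**Lemma 3.** *In either setting, if $i<j$ and $\ell\le n^2$, then heuristic $i$ loses a duel against heuristic $j$ with probability at most $C\omega(n)/(\ell d_{ij})$.*

*Proof.* Write $d=d_{ij}$ and let $i$ be the first player. We may assume that $\ell d/\omega(n)$ exceeds a large constant. By Chebyshev's inequality, the cap of $2\ell$ runs matters with probability at most $2/\ell\le4/(\ell d)$. We therefore analyze the duel without the cap.

*Thresholded setting.* Let $\Pi$ be a unit-rate Poisson process. Put $x=\sqrt{\ell d}/12\ge1$ and $s_u=2^ux^2$ for $0\le u\le\lceil\log_2\ell\rceil$. Apply Doob's inequality to $e^{\pm\theta(\Pi(s)-s)}$ with $\theta=x/(2\sqrt{s_u})\le1/2$. This gives

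$$\mathbb P\Big[\sup_{s\le s_u}|\Pi(s)-s|>x\sqrt{s_u}\Big]\le2e^{-x^2/4}.$$

If none of these events occurs, then $|\sqrt{\Pi(s)}-\sqrt s|\le2x$ for all $s\le\ell$. For $s\le s_0$ this follows from $\Pi(s)\le2x^2$. For $s_{u-1}<s\le s_u$ it follows from $|\sqrt{\Pi(s)}-\sqrt s|\le|\Pi(s)-s|/\sqrt s$.

Each of $A,\bar A,B,\bar B$ is distributed as such a process evaluated at its mean function. So, except with probability $8(\log_2\ell+2)e^{-x^2/4}$, all four square roots stay within $2x$ of the square roots of their means. Because the heuristics are ordered, the second lead is then at most $4x$. The first lead is at least $\sqrt{\ell d/2}-4x>4x$, so the first player wins. Since $\ell d$ exceeds a large multiple of $\ln\ln n$, the exceptional probability is at most $e^{-x^2/8}\le C/(\ell d)$.

*Full setting.* Give each tagged value a *position*, namely the expected number of pooled tagged values above it. The positions form a unit-rate Poisson process on $[0,2\ell]$. Independently, a point at $s$ has sign $+1$, meaning that it belongs to the first player, with probability $(1+r(s))/2$. Here $r=d(P_i-P_j)/d(P_i+P_j)$ is nonincreasing in $s$, by the strong order. Moreover $\int r=0$. Since $(a-b)^2/(a+b)\ge(\sqrt a-\sqrt b)^2$, we have

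$$I:=\int_0^{2\ell}r^2\ge\ell d.$$

Generate the signs as follows. Give every point a fair sign. Then *promote* a $-1$ at $s$ to $+1$ with probability $r^+(s)$, and *demote* a $+1$ to $-1$ with probability $r^-(s)$. Let $U(s)$ and $D(s)$ count promotions and demotions in $[0,s]$. These are Poisson processes with intensities $r^+/2$ and $r^-/2$. Each has total mean $\rho=\frac14\int|r|\ge I/4$, and every promotion precedes every demotion.

Since $r^-$ is nondecreasing, $\mathbb ED(\ell)\le\rho/2$. By Chebyshev's inequality, with probability $1-O(1/I)$ we have $U(2\ell)\ge7\rho/8$, $D(\ell)\le5\rho/8$, and at least $\ell/2$ points in $[0,\ell]$. On this event $U(s)-D(s)\ge\frac27U(s)$ for all $s\le\ell$, because $D(s)>0$ implies $U(s)=U(2\ell)$.

Let $\Gamma_m$ be the $m$-th position and $E_m$ the sum of the first $m$ fair signs, extending the process beyond $2\ell$ if necessary. On the event above, $S_m\ge E_m+U(\Gamma_m)/2$ for all $m\in\mathcal D$. As $\psi(z+y)\ge\psi(z)+y^2/2$ for $y\ge0$,

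$$\sum_{m\in\mathcal D}\frac{\psi(S_m)}m\ \ge\ \Xi+\sum_{m\in\mathcal D}\frac{U(\Gamma_m)^2}{8m},\qquad\text{where }\ \Xi=\sum_{m\in\mathcal D}\frac{\psi(E_m)}m.\tag{3}$$

The term $\Xi$ has mean zero. Reversing the $u$-th sign changes only its terms with $m\ge u$, each by at most $4/\sqrt m$ in $L^2$ norm. So it changes $\Xi$ by at most $14/\sqrt u$ in $L^2$ norm. The Efron–Stein inequality gives $\mathbb E\,\Xi^2=O(\ln\ell)$.

Reversing the positions and exchanging the players replaces $r(s)$ by $-r(2\ell-s)$ and $S_m$ by $S'_m$. So the second sum in $V$ obeys a bound of the form (3), with a noise term $\Xi'$ and with $r^-$ in the role of $r^+$. By this symmetry we may assume $\int(r^+)^2\ge I/2$.

Put $r_m=r^+(m/2)$ and $W=\sum_{m\in\mathcal D}mr_m^2$. Since $r^+\le1$ is nonincreasing and $\max\mathcal D>\ell/4$, we have $\int(r^+)^2\le\frac12+\frac12W+7W$. Thus $W\ge I/16$.

Call $m$ *bad* if $\Gamma_m<m/2$ or $U(m/2)<mr_m/8$. Since $\mathbb EU(m/2)\ge mr_m/4$, Chernoff's inequality bounds the probability of this by $2e^{-cmr_m}\le C/(mr_m)^2$. Hence

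$$\mathbb E\sum_{m\text{ bad}}mr_m^2\le\sum_{m\in\mathcal D}\frac Cm=O(1).$$

With probability $1-O(1/I)$, the other indices carry at least half of $W$. The sum added to $\Xi$ in (3) is then at least $W/1024$.

We conclude that $V\ge\Xi+\Xi'+cI$ with probability $1-O(1/I)$. Markov's inequality for $|\Xi|+|\Xi'|$ gives $\mathbb P[V\le0]=O(\sqrt{\ln\ell}/I)$. □

The next lemma shows that the champion's distribution is comparable to the best vector $x$ in the definition of $\Phi$. It avoids a union bound over rounds, which would lose a further factor.

**Lemma 4.** *If the champion has index less than $i$ with probability at most $1/4$, then it is heuristic $i$ with probability at least $c/N_i$.*

*Proof.* Let $W_r(i,j)$ be the probability that $i$ beats $j$ in a match of round $r$. Exchanging the players negates either score, so $W_r(i,j)+W_r(j,i)=1$. Raising one of the first player's values cannot lower either score. Coupling values through their quantiles therefore shows that $W_r(i,j)$ is nonincreasing in $i$. Losing a match requires losing two duels, so Lemma 3 gives, for $j\ge i$,

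$$W_r(j,i)\le\min\Big\{\frac12,\ \frac C{(2^{r-J}nd_{ij})^2}\Big\}.\tag{4}$$

Let $f_r$ be the distribution of an entrant's index after $r$ rounds. Opponents are independent, so $f_0(i)=1/k$ and

$$f_{r+1}(i)=2f_r(i)\sum_jf_r(j)W_r(i,j).$$

By induction, $f_r(i)$ is nonincreasing in $i$.

Now fix $i$, and put $g_r=\sum_{j<i}f_r(j)$ and $y_r=\sum_{j\ge i}f_r(j)W_r(j,i)\le(1-g_r)/2$. Then

$$f_{r+1}(i)\ge2f_r(i)(1-g_r-y_r),\qquad g_{r+1}\ge g_r^2+2g_r(1-g_r-y_r).$$

The second inequality holds because an index below $i$ does at least as well as $i$ against every opponent. It implies $g_{r+1}\ge g_r$, so every $g_r$ is at most $g_J\le1/4$. It also implies $g_{r+1}-g_r\ge\frac34g_r-\frac12y_r$.

Let $z_r=2^r/f_r(i)$. Since $g_r+y_r\le5/8$, the first inequality gives

$$z_{r+1}\le z_r(1+3g_r+3y_r)\le z_r\big(1+4(g_{r+1}-g_r)\big)+5z_ry_r.$$

Because $f_r(j)\le f_r(i)$ for $j\ge i$, we have $z_ry_r\le2^r\sum_{j\ge i}W_r(j,i)$. The factors $1+4(g_{r+1}-g_r)$ have product at most $e$. Summing the geometric series given by (4), we obtain

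$$\frac1{f_J(i)}=\frac{z_J}{2^J}\le e\Big(\frac k{2^J}+5\sum_{j\ge i}\sum_{r<J}2^{r-J}W_r(j,i)\Big)\le e\max\Big\{1,\frac kn\Big\}+CN_i.$$

Finally, $g_0=(i-1)/k\le1/4$ and $d_{ij}\le2$ imply $N_i\ge\max\{1,3k/(8n)\}$. So the right side is $O(N_i)$. □

**Theorem 1.** *In either setting, let $0<\delta\le1/2$. Repeating Knockout$(n)$ independently $\lceil C\ln(1/\delta)\rceil$ times uses*

$$O\big(n\,\omega(n)\,\ln\min\{k,n\}\,\ln(1/\delta)\big)$$

*runs. For every $t_1$, it obtains a value above $t_1$ with probability at least $(1-\delta)\,\mathrm{OPT}(n,t_1)$.*

*Proof.* Round $r$ uses at most $6\cdot2^{J-r}\ell_r\le18n\,\omega(n)$ runs, which gives the count.

Let $i^*$ be the largest index satisfying the hypothesis of Lemma 4. The champion has index at most $i^*$ with probability greater than $1/4$. Since $w_i$ is nonincreasing,

$$\sum_if_J(i)w_i\ge\max\Big\{c\sum_{i\le i^*}\frac{w_i}{N_i},\ \frac{w_{i^*}}4\Big\},\qquad\text{while}\qquad\Phi\le\sum_{i\le i^*}\frac{w_i}{N_i}+w_{i^*}.$$

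If $i$ is champion, step 3 succeeds with probability at least $(1-1/e)w_i$. So one tournament succeeds with probability at least $c\Phi$. By Lemma 2, this is at least a constant times $\mathrm{OPT}$. The repetitions therefore succeed with probability at least $1-\delta^{\mathrm{OPT}}\ge(1-\delta)\mathrm{OPT}$. □

**Corollary 1.** *(a) In the full setting with nonnegative values, the expected best value found in Theorem 1 is at least $1-\delta$ times that of any informed strategy with $n$ runs.*

*(b) In either setting, one algorithm that knows only $k$ has the following property. If an informed strategy reaches a target within $T\ge16$ expected runs, then the algorithm reaches it within $O(T\omega(T)\ln\min\{k,T\})$ expected runs.*

*Proof.* For (a), integrate over $t_1$. For (b), apply Theorem 1 with $\delta=1/4$ and $n=16,32,\dots$. Once $n\ge8T$, Markov's inequality gives $\mathrm{OPT}\ge7/8$, so each stage fails with probability at most $11/32<1/2$. The expected costs of these stages form a convergent series of the stated order. □

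## 4. Lower Bounds

**Theorem 2.** *In either setting, let $n$ be sufficiently large and $e^{\omega(n)}\le k\le n$. For every strategy with at most $c\,n\,\omega(n)\ln k$ runs, there is a strongly ordered instance with $t_1=1$ on which $\mathrm{OPT}(n,1)\ge0.9$ and the strategy succeeds with probability at most $0.1$.*

The instances hide two things: the thresholds at which good heuristics stand out, and the number of runs needed to notice them. All $o(\cdot)$ terms below refer to $n\to\infty$ and are uniform in the other parameters.

### 4.1. Instances

Let $L=\lfloor(\log_2n)/100\rfloor$, and choose parameters as follows.

| Setting | $G$ | $K$ | $\kappa$ |
|---|---|---|---|
| Thresholded | $1$ | $\lfloor L/2\rfloor$ | $(\ln K)/20$ |
| Full | $\lfloor\sqrt{L/2}\rfloor$ | $G$ | $1$ |

Put $\lambda=G\kappa$. In both settings, for large $n$,

$$\kappa\ge1,\qquad\lambda=\Theta(\omega(n)),\qquad\lambda\le0.09\ln k,\qquad\lambda e^{12\kappa}/K=O(1).\tag{5}$$

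Let $b$ be a large absolute constant, fixed in Lemma 5. Call a power of two $m$ a *depth* if

$$q:=\frac{bm}{\lambda n}\in[k^{-0.9},k^{-0.8}].$$

There are at least $(\ln k)/10$ depths, and each is at least $n^{0.1}$. Fix one and put $\eta=m^{-0.4}$.

For $1\le l\le L$, define on $[0,1]$ the nondecreasing, mean-zero function

$$\varphi_l(x)=\sqrt{\frac\kappa m}\;\frac{\mathbf 1\{x>1-2^{-l}\}-2^{-l}}{\sqrt{2^{-l}(1-2^{-l})}}.$$

In $L^2[0,1]$, direct calculation gives

$$\|\varphi_l\|^2=\kappa/m,\qquad0\le\langle\varphi_l,\varphi_{l'}\rangle\le2^{-|l-l'|/2}\kappa/m.\tag{6}$$

Since $2^L\le m^{0.1}$, we also have $\sup|\varphi_l|\le\eta/G$.

For $g=1,\dots,G$, let group $g$ consist of the $K$ levels $(2g-1)K<l\le2gK$. Form a set $S$ by choosing one level uniformly and independently from each group. Define the nondecreasing density

$$f_S=\frac1{Z_S}\prod_{l\in S}(1+\varphi_l),$$

where $Z_S$ normalizes it. In the expansion of $Z_S$, the linear terms vanish. The quadratic terms total $o(1/m)$ by (6), because different groups are more than $K$ apart. The remaining nonconstant terms total $O(\eta^3)=o(1/m)$. Hence

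$$Z_S=1+o(1/m),\qquad f_S=1+\sum_{l\in S}\varphi_l+O(\eta^2),\qquad\|f_S-1\|^2=(1+o(1))\frac\lambda m.\tag{7}$$

Each arm is independently *good* with probability $q$, and otherwise *bad*. A bad arm returns uniform values on $[0,1]$. A good arm returns 2 with probability $p=b/n$, and otherwise draws from $f_S$. Every such instance is strongly ordered.

**Lemma 5.** *For a suitable $b$, if at least $qk/2$ arms are good, then $\mathrm{OPT}(n,1)\ge0.9$.*

*Proof.* Repeat the following trial. Choose an arm at random. Run it until it succeeds, or until the product of $f_S$ over its values in this trial falls below $1/2$.

On a bad arm, $\ln f_S$ is $O(\eta)$ and has mean $-\Theta(\lambda/m)$, by (7). By Wald's identity the trial takes $O(m/\lambda)$ expected runs. On a good arm it takes at most $1/p$ expected runs. It then succeeds with probability at least $1/2$, because the reciprocal of the product is a positive mean-one martingale under $f_S$.

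The expected time to success is therefore $O(m/(\lambda q)+1/p)=O(n/b)$. Choose $b$ to make this at most $n/10$, and apply Markov's inequality. When $G=1$, this strategy needs only the threshold $t_2=1-2^{-l}$, where $S=\{l\}$. □

### 4.2. Testing a Single Arm

Under $\mathbb P_0$, let $x_1,x_2,\dots$ be independent and uniform on $[0,1]$. Under $\mathbb P_1$, first draw $S$, and then draw the values independently from $f_S$. We show that tests much shorter than $m$ are inefficient at retaining good arms. We use the following form of a theorem of Burkholder (1973).

**Rosenthal's inequality.** *A martingale with $M_0=0$ and differences $\Delta_1,\dots,\Delta_m$ satisfies*

$$\mathbb EM_m^4\le C\,\mathbb E\Big(\sum_s\mathbb E[\Delta_s^2\mid\text{past}]\Big)^2+C\sum_s\mathbb E\Delta_s^4.$$

**Lemma 6.** *Every randomized stopping time $\tau$ satisfies*

$$\mathbb P_1[\tau\ge m]\le C\,\mathbb E_0\Big[\frac{(\tau\wedge m)^2}{m^2}+\frac{\eta^2(\tau\wedge m)}m\Big].$$

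*Proof.* Work under $\mathbb P_0$, at times $s\le m$. Put $\Lambda_{s,l}=\prod_{u\le s}(1+\varphi_l(x_u))$. The likelihood ratio of $\mathbb P_1$ is

$$\Lambda_s=\operatorname{avg}_S\ Z_S^{-s}\prod_{l\in S}\Lambda_{s,l}.$$

We control its fluctuations with a second martingale. For $a=\pm4$ let $\mu_{l,a}=\int(1+\varphi_l)^a$. Taylor expansion gives $\mu_{l,a}^s\le e^{11\kappa}$. Let $X_s$ be the average of $\Lambda_{s,l}^a/\mu_{l,a}^s$ over both values of $a$ and all $GK$ levels in the groups. Both $\Lambda_s$ and $X_s$ are positive martingales starting at 1.

The relative increment $X_{s+1}/X_s-1$ is a convex combination of the functions $(1+\varphi_l)^a/\mu_{l,a}-1$. It is therefore $O(\eta)$, with conditional variance $O(\kappa/m)$.

Let $\pi_l$ be the posterior probability, under $\mathbb P_1$, that $l\in S$ after $s$ values. By (7),

$$\Lambda_{s+1}/\Lambda_s-1=\sum_l\pi_l\varphi_l(x_{s+1})+O(\eta^2).$$

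This is $O(\eta)$. By (6), its conditional variance is $O\big((1+\kappa\sum_l\pi_l^2)/m\big)$.

Since $Z_S^s=1+o(1)$, we have $\pi_l\le2\Lambda_{s,l}/\sum_{l'}\Lambda_{s,l'}$, where $l'$ ranges over the group of $l$. With sums and averages taken over one group, Jensen's inequality gives

$$\sum_l\pi_l^2\le\frac4K\operatorname{avg}(\Lambda_{s,l}^2)\operatorname{avg}(\Lambda_{s,l}^{-2})\le\frac2K\operatorname{avg}(\Lambda_{s,l}^4+\Lambda_{s,l}^{-4}).$$

Adding over groups yields $\kappa\sum_l\pi_l^2\le4\lambda e^{11\kappa}X_s/K$. By (5), this is $O(1)$ whenever $X_s<e^\kappa$.

Let $\sigma$ be the first time at which $\Lambda_s\ge e$ or $X_s\ge e^\kappa$. Let $M$ be the running sum of the relative increments of $\Lambda$. Let $M'$ be the corresponding sum for $X$, divided by $\kappa$. Up to time $\sigma\wedge m$, both are martingales with increments $O(\eta)$ and conditional variances $O(1/m)$. Since $\ln(1+y)\le y$, one of them is at least 1 at time $\sigma$. Stop both at $\sigma\wedge\tau\wedge m$. The inequalities of Markov and Rosenthal give

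$$\mathbb P_0[\sigma\le\tau\wedge m]\le C\,\mathbb E_0\Big[\frac{(\tau\wedge m)^2}{m^2}+\frac{\eta^2(\tau\wedge m)}m\Big].$$

The event $\{\tau\ge\sigma\wedge m\}$ is determined by time $\sigma\wedge m$, when the likelihood ratio is at most $e(1+O(\eta))\le3$. Hence

$$\mathbb P_1[\tau\ge m]\le3\,\mathbb P_0[\tau\ge\sigma\wedge m]\le3\,\mathbb P_0[\tau\ge m]+3\,\mathbb P_0[\sigma\le\tau\wedge m].$$

Since $\mathbb P_0[\tau\ge m]\le\mathbb E_0(\tau\wedge m)^2/m^2$, the lemma follows. □

### 4.3. Averaging over Depths

*Proof of Theorem 2.* Fix a strategy with $n'$ runs, and let $\tau_i$ be its number of runs of arm $i$. Fix a depth $m$, and list each arm's values in advance.

Consider a modified environment in which a good arm's first $m$ values come from $f_S$ and its later values are uniform. Couple it with the true environment. The first $m$ values of all good arms agree unless one of them is a success, which has probability at most $kqmp=kq^2\lambda=o(1)$. Otherwise the two executions agree until a good arm is run more than $m$ times, and no success occurs before then. Thus

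$$\mathbb P[\text{success}]\le o(1)+q\sum_i\mathbb P_{\rm mod}[\tau_i\ge m\mid i\text{ is good}].$$

Given $S$, the modified lists of the other arms are independent. By (7), each has $\chi^2$ divergence

$$q^2\big((1+\|f_S-1\|^2)^m-1\big)\le q^2e^{2\lambda}$$

from a uniform list. Relative entropy is at most $\chi^2$ divergence. So, by Pinsker's inequality, making all the other lists uniform changes each probability in the sum by at most $q\sqrt k\,e^\lambda$. The total change in the bound is at most $q^2k^{3/2}e^\lambda\le k^{-0.01}$, by (5).

After this replacement, $\tau_i$ is a randomized stopping time for the values of arm $i$. Lemma 6 and the definition of $q$ give

$$\mathbb P[\text{success}]\le o(1)+\frac C{\lambda n}\sum_i\mathbb E_0\Big[\frac{(\tau_i\wedge m)^2}m+m^{-0.8}\tau_i\Big].$$

Here $\mathbb E_0$ refers to the environment in which every arm is uniform, which does not depend on $m$.

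Summed over all powers of two $m$, the expression in brackets is at most $7\tau_i$. Also $\sum_i\tau_i\le n'$. There are at least $(\ln k)/10$ depths, so for one of them

$$\mathbb P[\text{success}]\le o(1)+\frac{Cn'}{\lambda n\ln k}.$$

This is at most $0.05$ if $n'\le c\,n\,\omega(n)\ln k$ with $c$ small enough.

Since $qk\ge k^{0.1}$, at least $qk/2$ arms are good with probability $1-o(1)$. We can therefore fix $S$, and a number of good arms that is at least $qk/2$, so that the success probability is at most $0.1$. Lemma 5 completes the proof. □

### 4.4. The Role of the Assumptions

**Theorem 3.** *Let $n=10k$. Any strategy with at most $k^2/20$ runs succeeds with probability at most $0.1$ on each of the following:*

*(a) some instance, not necessarily ordered, on which the thresholded benchmark is at least $0.9$;*

*(b) some ordered instance on which the full benchmark is at least $0.9$.*

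*Proof.* In both parts, one uniformly chosen heuristic is special. Each of its values is replaced by a success with probability $1/k$, and no other value exceeds the target. Suppose the unreplaced values carry no information about which arm is special. Without replacements, a strategy with $n'$ runs would then give that arm at most $n'/k$ runs in expectation. Its success probability is therefore at most $n'/k^2\le0.05$.

(a) Let heuristic $i$ be uniform on $[i-1,i]$, so the preceding bound applies. If $i^*$ is special, an informed strategy sets $t_2=i^*-\frac12$ and runs every arm six times. Only the special arm can give values on both sides of $t_2$. With probability at least $31/32$ it does so or succeeds. Running it $4k$ more times gives success with overall probability at least $\frac{31}{32}(1-e^{-4})>0.9$.

(b) Draw $N$ independent uniform points in $[0,1]$. Each ordinary heuristic returns one of these points at random. The special heuristic does the same but adds $\varepsilon$. The instance is ordered, and almost surely the two supports are disjoint. An informed strategy identifies the special arm in $k$ runs and then runs it $4k$ times.

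As $N\to\infty$ and $\varepsilon\to0$, the first $n'$ unreplaced values of all arms, averaged over the points, converge in total variation to independent uniforms. So the given strategy succeeds with probability at most $0.05+o(1)$.

In both parts, averaging yields a fixed instance. □

## Future Work

Three questions remain open.

**Approximate order.** Real heuristics will satisfy our assumptions only approximately. Theorem 3 rules out dropping them, but a guarantee might degrade gradually as the distribution functions begin to cross.

**Few heuristics and small budgets.** Our lower bound requires $k\ge e^{\omega(n)}$. For very small $k$, random selection already improves on Theorem 1, and we have not determined the optimal factor in between. We have also not optimized constants or tested the algorithm experimentally.

**Unequal run times.** We charge one unit per run. If costs vary and runs can be interrupted, a cheap heuristic may be best for a modest target and an expensive one for an ambitious target. Both the benchmark and the tournament would then have to account for restarts.

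## References

Aziz, M.; Jamieson, K.; and Aslam, J. 2018. Pure-exploration for infinite-armed bandits with general arm reservoirs. arXiv:1811.06149.

Baraud, Y. 2002. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8(5):577–606.

Baudry, D.; Russac, Y.; and Kaufmann, E. 2022. Efficient algorithms for extreme bandits. In *Proceedings of AISTATS 2022*.

Burkholder, D. L. 1973. Distribution function inequalities for martingales. *Annals of Probability* 1(1):19–42.

Carpentier, A., and Valko, M. 2014. Extreme bandits. In *Proceedings of NIPS 2014*.

Chen, L.; Li, J.; and Qiao, M. 2017. Towards instance optimal bounds for best arm identification. In *Proceedings of COLT 2017*.

Cicirello, V. A., and Smith, S. F. 2005. The max k-armed bandit: A new model of exploration applied to search heuristic selection. In *Proceedings of AAAI 2005*, 1355–1361.

Donoho, D., and Jin, J. 2004. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32(3):962–994.

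Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing* 23(5):1001–1018.

Jamieson, K.; Haas, D.; and Recht, B. 2016. The power of adaptivity in identifying statistical alternatives. In *Proceedings of NIPS 2016*.

Jayram, T. S. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. In *Proceedings of APPROX-RANDOM 2009*.

Karnin, Z.; Koren, T.; and Somekh, O. 2013. Almost optimal exploration in multi-armed bandits. In *Proceedings of ICML 2013*.

Li, L.; Jamieson, K.; DeSalvo, G.; Rostamizadeh, A.; and Talwalkar, A. 2018. Hyperband: A novel bandit-based approach to hyperparameter optimization. *Journal of Machine Learning Research* 18(185):1–52.

Luby, M.; Sinclair, A.; and Zuckerman, D. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47(4):173–180.

Nishihara, R.; Lopez-Paz, D.; and Bottou, L. 2016. No regret bound for extreme bandits. In *Proceedings of AISTATS 2016*.

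Simchowitz, M.; Jamieson, K.; and Recht, B. 2017. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *Proceedings of COLT 2017*.

Streeter, M. J., and Smith, S. F. 2006a. Selecting among heuristics by solving thresholded k-armed bandit problems. Carnegie Mellon University.

Streeter, M. J., and Smith, S. F. 2006b. A simple distribution-free approach to the max k-armed bandit problem. In *Proceedings of CP 2006*.

Wei, Y.; Wainwright, M. J.; and Guntuboyina, A. 2019. The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. *Annals of Statistics* 47(2):994–1024.

Zhao, Y.; Stephens, C.; Szepesvári, C.; and Jun, K.-S. 2023. Revisiting simple regret: Fast rates for returning a good arm. In *Proceedings of ICML 2023*.
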